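# A CUBE-ROOT LAW FOR THE WORST-CASE CONTRACTION OF MUON–ADAM TRAINING IN WIDE RELU NETWORKS WITH BIASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint Muon–Adam training of a wide two-layer ReLU network is known to converge linearly. In this paper, we determine how much Newton-Schulz iterations can improve this guarantee. We study the largest $\rho$ for which some pair of base learning rates reduces the loss by a factor $(1-\rho)^T$, for every $T$ and every bounded label vector. We assume polynomial width, fixed momentum, and $n$ unit inputs with a bias coordinate. Let $\lambda>0$ be the smallest eigenvalue of the hidden Gram matrix, and let $\mathcal B$ be the factor by which the iterations amplify small singular values. On every input set, the iterations increase $\rho$ by a factor of at most $O(\min\{1+\mathcal B\lambda^2,\,1/\lambda,\,\sqrt{\log n}\})$. We construct inputs that attain this bound at every scale of $\lambda$, so the largest possible speedup is $\Theta(\min\{\mathcal B^{1/3},\sqrt{\log n}\})$. The main step shows that some slow residual always has a gradient that is very nearly of rank two.

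## 1 INTRODUCTION

Muon updates a weight matrix after flattening the singular values of its momentum with Newton-Schulz iterations (Jordan et al., 2024). Vector parameters are usually left to Adam. The benefit of flattening is commonly explained by the effective rank of the gradient: a spectral step gains more when many singular values are comparable (Davis & Drusvyatskiy, 2025).

Anonymous (2026) proves linear convergence of joint Muon–Adam training for wide two-layer ReLU networks. The guarantee covers all bounded labels and all iterations. Its Muon term contains a factor between $1$ and $\mathcal B$, where $\mathcal B$ grows exponentially with the Newton-Schulz depth. However, this factor depends on the unknown trajectory, and it is made explicit only by assuming that the momentum keeps a stable rank above one. The admissible learning rate also shrinks with $\mathcal B$. It is therefore unclear how much orthogonalization can improve a guarantee of this form.

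In this paper, we answer this question for each input set separately. For networks with biases, the answer is much smaller than $\mathcal B$, and it is a constant on ill-conditioned inputs.

**Contributions.** All training results assume polynomial width, fixed momentum, and $\lambda>0$.

- **The optimal contraction rate.** We define a quantity $\mu$ from the inputs and $\mathcal B$, and prove convergence at rate $\Omega(\mu^2/n)$ without a stable rank assumption. With a bias coordinate, no choice of learning rates does better uniformly over labels and iterations.
- **Slow residuals of low rank.** With a bias coordinate, some unit residual has a gradient whose top two squared singular values are $O(\lambda)$ and $O(\lambda^2)$, while all the others sum to $O(\lambda^3)$. The constants are absolute. Hence the speedup is $O(1+\mathcal B\lambda^2)$.
- **Matching examples.** We attain the resulting bound for all depths simultaneously, which gives the cube-root law. The bias is necessary: without it, $\mu^2/\lambda$ can be of order $\min\{\mathcal B,n\}$.

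Our lower bounds concern worst-case labels and guarantees that hold from the first iteration. They do not exclude faster training on particular labels, or with schedules that let the loss rise before it falls.

## 2 RELATED WORK

**Muon and spectral descent.** The closest work is Anonymous (2026), whose model and algorithm we adopt. We also follow its strategy of tracking the momentum through relative changes of the residual. Kim & Oh (2026) analyze the Newton-Schulz polynomials used here on smooth objectives. Roy & Chakraborty (2026) bound the hitting time of Muon with tuned polynomials on wide ReLU networks, without showing a gain from orthogonalization. Davis & Drusvyatskiy (2025) compare spectral and Euclidean steps through the ratio of nuclear to Frobenius norm, and show that this ratio becomes large in random feature models. Shulgin et al. (2026) show that the better of the two steps can alternate along a trajectory. Tao et al. (2026) prove lower bounds for Muon using constructed stochastic objectives. Our lower bound applies to every input set with a bias coordinate.

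**Spectra of ReLU kernels.** Smallest eigenvalue bounds appear in Oymak & Soltanolkotabi (2020), Panigrahi et al. (2020), Nguyen et al. (2021), and Karhadkar et al. (2024). Our logarithmic estimate uses the known argument based on high Hadamard powers, as in Panigrahi et al. (2020). These results control the Frobenius norm of the gradient, whereas we need its individual singular values. Basri et al. (2019) observed that bias-free two-layer ReLU kernels lack the higher odd harmonics, which underlies our bias-free example.

**Kernel interpolation.** One step of our proof passes from interpolating a single label to interpolating all labels. Chalmoukis et al. (2023) prove such an implication for complete Pick kernels. We use an elementary version that holds for every positive semidefinite matrix after taking its Hadamard square.

## 3 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean or Hilbert norm, and $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Singular values are $s_1\ge s_2\ge\cdots$. The Hadamard product is $\circ$, and $\mathbf 1$ is the all-ones vector. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and refer to the Loewner order when applied to matrices. The letters $c,C$ denote positive absolute constants.

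### 3.1 PROBLEM SETUP

The network is $f_\Theta(x)=m^{-1/2}a^\top\sigma(Wx)$, where $\sigma$ is the ReLU and $\Theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$. The matrix $X$ has $n\ge2$ unit rows $x_i$, and the labels are $y\in[-1,1]^n$. The residual and loss are
$$r=(f_\Theta(x_i)-y_i)_{i\le n},\qquad \mathcal L(\Theta)=\|r\|^2/(2n).$$
We use paired initialization. Each of $m/2$ independent pairs of neurons shares a standard Gaussian weight vector and has opposite random signs as output weights. Thus $r_0=-y$.

### 3.2 JOINT MUON–ADAM TRAINING

For an order $\kappa\ge1$, let $P_\kappa(s)=\sum_{j=0}^\kappa4^{-j}\binom{2j}{j}(1-s)^j$. The Newton-Schulz map of depth $K$ is defined by
$$Q_0(A)=A/\|A\|_{\rm F},\qquad Q_{k+1}=P_\kappa(Q_kQ_k^\top)Q_k,\qquad Q_K(0)=0.$$
Its amplification factor is $\mathcal B:=P_\kappa(0)^K$. We also allow $K=\infty$, meaning the exact polar factor and $\mathcal B=\infty$.

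Let $G_t$ and $g_t$ be the gradients in $W$ and $a$, with $\sigma'(0)=0$. Let $\overline M_t,\widehat m_t,\widehat v_t$ be the bias-corrected exponential averages of $G_t,g_t,g_t^{\circ2}$, with parameters $\beta,\beta_1,\beta_2\in[0,1)$. Given $\varepsilon_0>0$ and base learning rates $\gamma,\eta\ge0$, the updates are
$$a_{t+1}=a_t-\gamma\frac{\widehat m_t}{\sqrt{\widehat v_t}+\varepsilon_0},\qquad W_{t+1}=W_t-\eta\sqrt{2\mathcal L(\Theta_t)}\,Q_K(\overline M_t).\tag{1}$$
This is the algorithm of Anonymous (2026, Theorem 4.1). Put $b:=1-\max\{\beta,\beta_1\}$.

**Definition 3.1.** For a given initialization, the *optimal contraction rate* $\rho_K$ is the supremum of $\rho\in[0,1]$ for which some $\gamma,\eta\ge0$ give
$$\mathcal L(\Theta_T)\le(1-\rho)^T\mathcal L(\Theta_0)\qquad\text{for all }T\ge0\text{ and }y\in[-1,1]^n.$$
The *speedup* from orthogonalization is $\rho_K/\rho_0$. In statements about these two quantities, hidden constants may depend on $b$.

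### 3.3 GRAM MATRICES AND GRADIENT NORMS

For $u\sim\mathcal N(0,I_d)$, define
$$H_{ij}=\mathbb P(u^\top x_i>0,\,u^\top x_j>0),\qquad \mathbf K_W=H\circ XX^\top,\qquad \mathbf K_a=\mathbb E[\sigma(Xu)\sigma(Xu)^\top].$$
We assume throughout that $\lambda:=\lambda_{\min}(\mathbf K_W)>0$. Choose vectors $\phi_i$ with Gram matrix $H$, and set
$$\mathcal G(r):=\sum_ir_i\phi_ix_i^\top .$$
This is $n$ times the hidden gradient at infinite width. Its singular values do not depend on the choice of the $\phi_i$, and $\|\mathcal G(r)\|_{\rm F}^2=r^\top\mathbf K_Wr$.

We measure gradients by the K-functional of the nuclear and Frobenius norms:
$$\|A\|_{\mathcal B}:=\min_{A=A_1+A_2}\big\{\|A_1\|_*+\sqrt{\mathcal B}\,\|A_2\|_{\rm F}\big\},\qquad \mu:=\min_{\|r\|=1}\|\mathcal G(r)\|_{\mathcal B}.$$
These definitions make sense for all $\mathcal B\in[1,\infty]$, with the nuclear norm at $\mathcal B=\infty$. They imply
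$$\langle A,V\rangle\le\|A\|_{\mathcal B}\max\{\|V\|_2,\|V\|_{\rm F}/\sqrt{\mathcal B}\},\qquad \|UAV\|_{\mathcal B}\le\|U\|_2\|A\|_{\mathcal B}\|V\|_2.\tag{2}$$
Since $\|A\|_{\mathcal B}\ge\|A\|_{\rm F}$, testing a coordinate vector and a bottom eigenvector gives
$$\lambda\le\mu^2\le\min\big\{1/2,\ \lambda\min\{\mathcal B,n,d\}\big\}.\tag{3}$$

**Assumption 3.1 (bias coordinate).** Each input has the form $x_i=(p_i,1)/\sqrt2$ with $\|p_i\|=1$.

This normalization gives each hidden neuron a bias. It is used, for example, by Allen-Zhu et al. (2019).

## 4 MAIN RESULTS

Fix $\delta\in(0,1)$. All statements about training assume
$$m\ge C\left(\frac{n^8}{\lambda^4\delta^4}+\frac{n}{\varepsilon_0^4\delta}\right).\tag{4}$$
They hold on one event of probability at least $1-\delta$, which does not depend on the labels, learning rates, momenta, $\kappa$, or $K$. We have not optimized (4), which exceeds the width required by Anonymous (2026).

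### 4.1 THE OPTIMAL CONTRACTION RATE

We first express the best rate in terms of $\mu$. The proofs are in Appendix A.

**Theorem 4.1.** *If $0<\eta\le b\mu/(2000\sqrt n)$ and $0\le\gamma\le\varepsilon_0\eta$, then for all $y\in[-1,1]^n$ and $T\ge0$,*
$$\mathcal L(\Theta_T)\le\Big(1-\frac{\eta\mu}{12\sqrt n}\Big)^{2T}\mathcal L(\Theta_0).$$

**Theorem 4.2.** *Suppose Assumption 3.1 holds. For all $\gamma,\eta\ge0$, some nonzero $y\in[-1,1]^n$, independent of the initialization, gives $\mathcal L(\Theta_1)\ge(1-C\mu^2/n)\mathcal L(\Theta_0)$. Consequently,*
$$\rho_K\asymp\mu^2/n,\qquad \rho_K/\rho_0\asymp\mu^2/\lambda .$$

**Learning rates.** Anonymous (2026) requires $\eta\lesssim\mathcal B^{-3/2}\sqrt{\lambda/n}$, so the Muon term there is at most of order $\lambda/(n\sqrt{\mathcal B})$ per iteration. In Theorem 4.1, both the admissible learning rate and the contraction are nondecreasing in $K$.

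### 4.2 LIMITS OF ORTHOGONALIZATION

By (3), the speedup could be as large as $\min\{\mathcal B,n,d\}$. The next theorem shows that it is much smaller. Its proof is in Appendix B.

**Theorem 4.3.** *Under Assumption 3.1, there is a unit vector $z$ such that the singular values of $\mathcal G(z)$ satisfy*
$$s_1^2\lesssim\lambda,\qquad s_2^2\lesssim\lambda^2,\qquad\sum_{k\ge3}s_k^2\lesssim\lambda^3.\tag{5}$$
*Moreover, for every $\mathcal B\in[1,\infty]$,*
$$\frac{\mu^2}{\lambda}\lesssim\min\Big\{1+\lambda^2\min\{\mathcal B,d\},\ \frac1\lambda,\ \sqrt{\log n}\Big\}.\tag{6}$$

**Effect of conditioning.** The speedup is bounded by a constant whenever $\lambda\le\mathcal B^{-1/2}$. If $\lambda\le d^{-1/2}$, this remains true for the exact polar factor. The vector $z$ need not be an eigenvector. We obtain it by localizing a nearly null residual around one input.

The obstruction also persists over many iterations.

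**Proposition 4.1.** *Under Assumption 3.1, there is a unit label vector, depending only on $X$ and $\mathcal B$, with the following property. For all learning rates allowed in Theorem 4.1, we have $\mathcal L(\Theta_T)\ge\mathcal L(\Theta_0)/4$ whenever*
$$T\le\frac{c\sqrt{n/\lambda}}{\eta\,\min\{\mu^2/\lambda,\ (\log n)^{1/4}\}}.$$
*In particular, if $\lambda^2\min\{\mathcal B,d\}\le1$, reducing the loss below one quarter of its initial value takes $\Omega(n/\lambda)$ iterations.*

### 4.3 SHARPNESS

We next construct inputs that attain (6). The proofs are in Appendix C.

**Theorem 4.4.** *For all integers $L\ge1$ and $n>4^L$, there are $n$ inputs in dimension $O(n)$ that satisfy Assumption 3.1 and have $\lambda\asymp L^{-1/2}$. Simultaneously for all $\mathcal B\in[1,\infty]$, they satisfy*
$$\mu^2/\lambda\asymp\min\{1+\mathcal B\lambda^2,\ 1/\lambda\}.$$

**Corollary 4.1 (cube-root law).** *Among all sets of $n$ inputs satisfying Assumption 3.1, in any dimension, the largest speedup $\rho_K/\rho_0$ is of order*
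$$\min\{\mathcal B^{1/3},\ \sqrt{\log n}\}.$$

**Effect of Newton-Schulz depth.** On the inputs of Theorem 4.4, the speedup stays bounded until $\mathcal B\asymp\lambda^{-2}$. It then grows linearly in $\mathcal B$ and saturates at $\mathcal B\asymp\lambda^{-3}$. Reaching a speedup of order $1/\lambda$ requires $\log n\gtrsim\lambda^{-2}$ by (6), so the exponential size of the example is unavoidable.

**Role of the bias.** Without Assumption 3.1, the upper bound in (3) can be attained.

**Proposition 4.2.** *For every even $n\ge4$, there are $n$ unit inputs with $\lambda\asymp1/n$ and $\mu^2/\lambda\asymp\min\{\mathcal B,n\}$ for all $\mathcal B$.*

For these inputs and $\mathcal B\ge n$, Theorem 4.1 improves on the rate $\lambda/n$ by a factor of order $n$, for all labels.

## 5 CONCLUSION

We determined, up to constants, the best contraction that joint Muon–Adam training can guarantee for all labels and iterations in wide two-layer ReLU networks with biases. Orthogonalization improves it by at most the order of $\min\{\mathcal B^{1/3},\sqrt{\log n}\}$, and this order is attained. Rates that allow an initial increase of the loss remain open, as do rates for random labels and for deep networks.

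# APPENDIX

## A PROOFS OF CONVERGENCE RESULTS

Set $c_0=1/100$ and $R=24n/\sqrt\lambda$. Let $\mathcal T$ be the region where $\|W-W_0\|_{\rm F}\le R$ and $\|a-a_0\|\le R$. We work on the event of Lemma D.4, use its vectors $\phi_i$ to define $\mathcal G$, and let $\Psi$ have its vectors $\psi_i$ as columns. Thus $\Psi^\top\Psi=\mathbf K_a$, and both $\|\mathcal G(r)\|_*$ and $\|\Psi r\|$ are at most $\sqrt n\|r\|$.

For $\Theta_t\in\mathcal T$, that lemma gives
$$\|nG_t-\mathcal G(r_t)\|_*,\ \ \|ng_t-\Psi r_t\|\ \le\ c_0\sqrt\lambda\,\|r_t\|.\tag{A.1}$$
Consider an update $(V,v)$ of $(W,a)$ with both endpoints in $\mathcal T$, and let $\Delta$ be the change in the residual. Integrating along the segment gives $\|\Delta\|\le2\sqrt n(\|V\|_2+\|v\|)$ and, for every $z$,
$$|\langle z,\Delta\rangle-\langle\mathcal G(z),V\rangle-\langle\Psi z,v\rangle|\le c_0\sqrt\lambda\,\|z\|(\|V\|_2+\|v\|).\tag{A.2}$$

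### A.1 Proof of Theorem 4.1

Assume $y\ne0$ and put $s=6\eta$. We prove by induction that the iterates lie in $\mathcal T$ and satisfy
$$\|r_{j+1}-r_j\|\le s\|r_j\|,\qquad\|r_{j+1}\|\le\Big(1-\frac{\eta\mu}{12\sqrt n}\Big)\|r_j\|.\tag{A.3}$$
Suppose this holds for $j<t$. Then $r_t\neq0$.

First, we control the momentum. By (A.3), $\|r_{t-k}-r_t\|\le((1-s)^{-k}-1)\|r_t\|$. Let $\bar r$ be the bias-corrected average of the residuals with parameter $\beta$. Its weights form a truncated geometric distribution, which is stochastically dominated by the full one. Therefore
$$\|\bar r-r_t\|\le\frac{\beta s}{1-s-\beta}\|r_t\|\le\frac{2s}{b}\|r_t\|\le\frac{c_0\mu}{\sqrt n}\|r_t\|.$$
The same calculation bounds the average of the residual norms by $2\|r_t\|$, and it also applies to $\beta_1$. Write $A=n\overline M_t$. By (A.1), $\|A-\mathcal G(\bar r)\|_*\le2c_0\sqrt\lambda\|r_t\|$, and
$$\|A-\mathcal G(r_t)\|_*,\ \ \|n\widehat m_t-\Psi r_t\|\ \le\ 3c_0\mu\|r_t\|.\tag{A.4}$$
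Hence $\|A\|_{\rm F}\ge\sqrt\lambda\|r_t\|/2$ and $\|A\|_{\mathcal B}\ge\mu\|r_t\|/2$. Set $S_t=\langle A,Q_K(A)\rangle$ and $\chi_t=S_t/\|A\|_{\rm F}$. Lemma D.1 gives
$$S_t\ge\max\{\mu/6,\ \chi_t\sqrt\lambda/2\}\,\|r_t\|.\tag{A.5}$$

Next, we control the update. Put $\alpha_t=\eta\|r_t\|/\sqrt n$. Then $V=-\alpha_tQ_K(A)$ has rank at most $n$, so $\|V\|_{\rm F}\le\eta\|r_t\|$. Also $\|v\|\le\eta\|\widehat m_t\|\le2\alpha_t$. The path length of either layer through this update is at most
$$2\eta\sum_{j\le t}\|r_j\|\le24n/\mu\le R.$$
Thus $\Theta_{t+1}\in\mathcal T$ and $\|\Delta\|\le6\eta\|r_t\|$, which is the first part of (A.3).

Finally, we prove descent. For any positive semidefinite $D$, we have $-p^\top D(p+e)\le e^\top De/4$. Applying this to the Adam preconditioner and using (A.4), we obtain $\langle\Psi r_t,v\rangle\le c_0\alpha_t\mu\|r_t\|$. The bound on $\eta$ gives $\|\Delta\|^2/2\le c_0\alpha_t\mu\|r_t\|$. By (A.2), (A.4), and (A.5),
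$$\tfrac12\big(\|r_{t+1}\|^2-\|r_t\|^2\big)\le-\alpha_t\big(S_t-8c_0\mu\|r_t\|\big)\le-\tfrac12\alpha_tS_t.$$
It follows that
$$\|r_t\|-\|r_{t+1}\|\ge\frac{\eta S_t}{2\sqrt n}.\tag{A.6}$$
Together with (A.5), this completes the induction. □

### A.2 Proof of Theorem 4.2

We add a small constant component to a slow residual. This component steers the update toward a direction of high curvature.

Let $z$ be a unit minimizer in the definition of $\mu$, with $\langle z,\mathbf 1\rangle\ge0$. Define
$$u=z+\frac{30\mu}{n}\mathbf 1,\qquad\tau=\frac1{23(1+\eta+\gamma/\varepsilon_0)},\qquad y=-\tau u.$$
Then $1\le\|u\|\le23$ and $\|y\|_\infty\le1$. Lemma D.2 gives
$$\|\Psi z\|\le2\mu,\qquad\|\mathcal G(u)\|_{\rm F}\ge9\mu,\qquad\|\Psi u\|\ge8\mu.$$
Put $A=nG_0/\tau$ and $p=ng_0/\tau$. By (A.1), both $\|A-\mathcal G(u)\|_*$ and $\|p-\Psi u\|$ are at most $\mu/4$.

The hidden update is $V=-\alpha Q_K(A)$ with $\alpha\ge0$. Lemma D.4 gives $\|g_0\|_\infty\le\varepsilon_0$, so the entries of the Adam preconditioner differ by a factor of at most two. Hence the output update satisfies $-\langle p,v\rangle\ge\|p\|\|v\|/2$. The choice of $\tau$ gives $\|V\|_{\rm F},\|v\|\le2$, so $\Theta_1\in\mathcal T$.

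Let $\chi=\langle A,Q_K(A)\rangle/\|A\|_{\rm F}\ge1$. By (A.2) and Lemma D.1,
$$-\langle u,\Delta\rangle\ge\alpha\Big(\chi\|A\|_{\rm F}-\frac\mu2\Big)+\|v\|\Big(\frac{\|p\|}2-\frac\mu2\Big)\ge\mu(8\chi\alpha+3\|v\|),$$
$$-\langle z,\Delta\rangle\le\mu\Big(\frac54\chi\alpha+\frac94\|v\|\Big)\le-\frac34\langle u,\Delta\rangle.$$
Therefore $-\langle u,\Delta\rangle\le-4\langle u-z,\Delta\rangle\le120\mu\|\Delta\|/\sqrt n$. Completing the square, we obtain
$$\|r_1\|^2=\|\tau u+\Delta\|^2\ge\tau^2\big(\|u\|^2-120^2\mu^2/n\big).$$
Since $\|u\|\ge1$, this proves the first claim and $\rho_K\lesssim\mu^2/n$. Theorem 4.1 gives the reverse bound. For $K=0$, we have $\mu^2=\lambda$ by (3). □

### A.3 Proof of Proposition 4.1

Take $y=-z$, where $z$ is a unit minimizer for $\mu$. By (A.2) and Lemmas D.1 and D.2,
$$|\langle z,r_{t+1}-r_t\rangle|\le6\mu\alpha_t\sqrt{\chi_t}.$$
Summing (A.6) and using (A.5) gives $\sum_t\alpha_t\chi_t\le4/\sqrt\lambda$. Since $\alpha_t\le\eta/\sqrt n$, Cauchy–Schwarz yields
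$$|1-\langle z,r_T\rangle|\le12\mu\big(\eta T/\sqrt{n\lambda}\big)^{1/2}.$$
Thus $\|r_T\|\ge1/2$ for $T\le c\sqrt{n\lambda}/(\eta\mu^2)$.

Alternatively, take $z$ from (B.4). Then $|\langle z,r_{t+1}-r_t\rangle|\le6\alpha_t\|\mathcal G(z)\|_*\lesssim\eta\sqrt{\lambda/n}\,(\log n)^{1/4}$. The better of the two choices proves the bound. The last assertion follows from (6) and $\eta\lesssim\mu/\sqrt n$. □

## B PROOF OF THEOREM 4.3

We first find a residual that equals one at some input and has small moments of degree above $\lambda^{-2}$. We then multiply it by a polynomial window centered at that input.

Write $\Gamma=XX^\top$. For an integer $L\ge1$, define
$$A:=\sqrt L\sum_{j\ge L}j^{-3/2}\,\Gamma^{\circ j}.$$
The coefficients sum to at most $3$. In each term of their self-convolution at degree $j$, one index is at least $j/2$. Together with Lemma D.2, this gives
$$A\circ A\lesssim A\lesssim\sqrt L\,\mathbf K_W.\tag{B.1}$$

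### B.1 A Polynomial Window

Fix an index $i$, and put $w_k=L^{-1}\sum_{l=L}^{2L-1}(x_k^\top x_i)^l$. Note that $w_i=1$.

**Lemma B.1.** *Let $J_0,J_\phi,J_x$ be the Gram matrices of the families $(w_k)_k$, $(w_k(\phi_k-\phi_i))_k$, and $(w_k(x_k-x_i))_k$. Then*
$$J_0\lesssim A,\qquad J_\phi\lesssim L^{-1/2}A,\qquad J_x\lesssim L^{-1}A.$$

*Proof.* Fix $q\in\mathbb R^n$ with $q^\top Aq\le1$, and write $x=x_i$. Define
$$Y_j=\sum_kq_kx_k^{\otimes j},\quad U_j=\sum_kq_kw_kx_k^{\otimes j},\quad\alpha_j=\langle U_j,x^{\otimes j}\rangle,\quad E_j=\frac1L\sum_{l=L}^{2L-1}\|Y_{j+l}\|^2.$$
Since $\|Y_j\|^2=q^\top\Gamma^{\circ j}q$, the definition of $A$ gives
$$\sum_{L\le j<3L}\|Y_j\|^2\lesssim L,\qquad\sum_{j>L}j^{-3/2}E_j\lesssim L^{-1/2}.\tag{B.2}$$
The tensor $U_j$ is the average over $l$ of the contraction of $Y_{j+l}$ with $x^{\otimes l}$. Thus $\|U_j\|^2\le E_j$. In particular, $q^\top J_0q=\alpha_0^2\lesssim1$.

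Now let $1\le j\le L$. The difference $L(\alpha_j-\alpha_0)$ telescopes to $2j$ terms $\pm\langle Y_l,x^{\otimes l}\rangle$ with distinct $l\in[L,3L)$. By Cauchy–Schwarz and (B.2), $(\alpha_j-\alpha_0)^2\lesssim j/L$.

To bound the rest of $U_j$, use an orthonormal basis containing $x$. Consider the entries of $Y_{j+l}$ with exactly $h\ge1$ indices different from $x$. Contraction with $x^{\otimes l}$ keeps those for which all $h$ indices lie in the first $j$ positions. By symmetry, these carry a fraction
$$\binom jh\Big/\binom{j+l}h\le\frac j{j+l}$$
of the squared mass of such entries. Hence $\|U_j-\alpha_jx^{\otimes j}\|^2\le(j/L)E_j\lesssim j/L$. We conclude that
$$\|U_j-\alpha_0x^{\otimes j}\|^2\lesssim\begin{cases}j/L,&j\le L,\\1+E_j,&j>L.\end{cases}\tag{B.3}$$
The case $j=1$ bounds $q^\top J_xq$. By the expansion of $H$ in Lemma D.2, together with (B.2) and (B.3),
$$q^\top J_\phi q\lesssim\sum_{j\ge1}j^{-3/2}\|U_j-\alpha_0x^{\otimes j}\|^2\lesssim L^{-1/2}.\qquad\square$$

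### B.2 Completion of the Proof

Fix a small absolute constant $\epsilon>0$, chosen below. Put $L=\lfloor c\epsilon^4/\lambda^2\rfloor$. If $L=0$, then $\lambda\gtrsim1$ and a coordinate vector satisfies (5). Otherwise $L\asymp\lambda^{-2}$.

For small $c$, (B.1) gives $\lambda_{\min}(A\circ A)<\epsilon^2/32$. By Lemma D.3, there are a vector $r$ and an index $i$ with
$$r_i=1,\qquad r^\top Ar<\epsilon.$$
Center the window at $i$, and define
$$\theta=\sum_kr_kw_k^2,\qquad\tilde z=(r_kw_k^2)_k-\theta e_i.$$
The Schur product theorem, Lemma B.1, and (B.1) give $\theta^2=r^\top(J_0\circ J_0)r\le C\epsilon$, where $C$ does not depend on $\epsilon$. Choose $\epsilon$ so that $|\theta|\le1/2$. Then $\|\tilde z\|\ge\tilde z_i\ge1/2$.

Expanding around the $i$th input, we have $\mathcal G(\tilde z)=p\,x_i^\top+\phi_iq^\top+E$, where
$$p=\sum_kr_kw_k^2(\phi_k-\phi_i),\qquad q=\sum_kr_kw_k^2(x_k-x_i),$$
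$$E=\sum_kr_kw_k^2(\phi_k-\phi_i)(x_k-x_i)^\top.$$
The same three facts give
$$\|p\|^2=r^\top(J_0\circ J_\phi)r\lesssim L^{-1/2},\qquad\|q\|^2=r^\top(J_0\circ J_x)r\lesssim L^{-1},$$
$$\|E\|_{\rm F}^2=r^\top(J_\phi\circ J_x)r\lesssim L^{-3/2}.$$
By the Eckart–Young theorem, $z=\tilde z/\|\tilde z\|$ satisfies (5). Since $\|E\|_{\mathcal B}^2\le\min\{\mathcal B,d\}\|E\|_{\rm F}^2$, the first bound in (6) follows. The second is contained in (3).

For the third, let $x_i,x_k$ be a closest pair, at distance $\delta_X$. The off-diagonal entries of $\Gamma$ lie in $[0,1-\delta_X^2/2]$. Gershgorin's theorem gives $\Gamma^{\circ j}\succeq I/2$ for $j\ge2\log(2n)/\delta_X^2$, so $\lambda\gtrsim\delta_X/\sqrt{\log n}$ by Lemma D.2. Also $\|\phi_i-\phi_k\|^2=\arccos(x_i^\top x_k)/\pi\le\delta_X/2$. Thus $z=(e_i-e_k)/\sqrt2$ satisfies
$$\mu\le\|\mathcal G(z)\|_*\le\|\phi_i-\phi_k\|+\|x_i-x_k\|\lesssim\sqrt\lambda\,(\log n)^{1/4}.\tag{B.4}$$
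This completes the proof. □

## C PROOFS OF SHARPNESS RESULTS

### C.1 Proof of Theorem 4.4

The example consists of one *root* and many *leaves* placed over a hypersurface. The equation of the hypersurface separates the root from the leaves using weights of bounded operator norm. A complex-analytic argument shows that every separating function needs a large Frobenius norm.

**Construction.** Let $D=\lceil L^{3/2}\rceil$, and define
$$Z(t)=1+L(1-t),\qquad\nu(t)=1+L^{1/4}Z(t)^{-1/3},\qquad q(t)=t^2/\nu(t).$$
For $t\in[0,1/2]$ and $\xi\in\{\pm D^{-1/2}\}^D$, put
$$\bar p(t,\xi)=\big(t,\sqrt{q(t)}\,\xi\big)\in\mathbb R^{1+D}.$$
Its squared norm is at most $1/2$.

On the closed unit ball of a Euclidean space, consider the kernel
$$k(p,p')=2-\sqrt{1-p^\top p'}=\sum_{j\ge0}\omega_j(p^\top p')^j,\qquad\omega_0=1,\quad\omega_j\asymp(1+j)^{-3/2}.$$
Its Hilbert space consists of the functions $f(p)=\sum_j\langle F_j,p^{\otimes j}\rangle$, with symmetric tensors $F_j$ and $\|f\|^2=\sum_j\|F_j\|^2/\omega_j<\infty$. The feature map $\Xi(p)=k(p,\cdot)$ satisfies $\|\Xi(p)\|^2\le2$.

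The root is $\bar p_1=e:=(1,0,\dots,0)$. For each $t\in2^{-L}\mathbb Z\cap[0,1/2]$, choose $2^L$ leaves $\bar p(t,\xi)$ whose average feature is within $\sqrt2\cdot2^{-L/2}$ of $\mathbb E_\xi\Xi(\bar p(t,\xi))$, where $\xi$ is uniform. Independent sampling shows that such a choice exists. This uses at most $4^L$ leaves. Add arbitrary leaves to reach $n$ points, allowing repetitions.

Finally, give each point a private coordinate:
$$\theta_i=\sqrt{1-\|\bar p_i\|^2},\qquad p_i=(\bar p_i,\theta_ie_i)\in\mathbb R^{1+D}\times\mathbb R^n,\qquad x_i=(p_i,1)/\sqrt2.$$
Let $\Omega'=[k(p_i,p_j)]$. We have $[k(x_i,x_j)]=(2-\sqrt2)\mathbf 1\mathbf 1^\top+\Omega'/\sqrt2$ and $\Omega'\succeq\mathbf 1\mathbf 1^\top$. Lemma D.2 therefore gives
$$\Omega'\asymp H\asymp\mathbf K_W.\tag{C.1}$$

**Lower bound on $\mu$.** By (C.1), the linear map $\phi_i\mapsto\Xi(p_i)$ has norm $O(1)$. By (2), the operator $\mathcal G'(r)=\sum_ir_i\Xi(p_i)p_i^\top$ satisfies $\|\mathcal G'(r)\|_{\mathcal B}\lesssim\|\mathcal G(r)\|_{\mathcal B}$. If the columns of $V$ are functions $g_a$, then
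$$\langle\mathcal G'(r),V\rangle=\sum_ir_i\sum_ap_i^{(a)}g_a(p_i),$$
where $p^{(a)}$ denotes coordinate $a$, starting from $0$.

Choose $g_0(p)=p^{(0)}$ and $g_a(p)=-\nu(p^{(0)})p^{(a)}$ for $1\le a\le D$, with all other columns zero. The inner sum equals $1$ at the root and $t^2-\nu(t)q(t)=0$ at each leaf. These columns involve distinct monomials, so they are orthogonal.

By the binomial series, the Taylor coefficients of $\nu$ satisfy $\nu_0\le2$ and $\nu_j\lesssim L^{-1/12}j^{-2/3}e^{-j/(2L)}$ for $j\ge1$. The symmetric tensor of $(p^{(0)})^jp^{(a)}$ has squared norm $1/(j+1)$. Hence, for $1\le a\le D$,
$$\|g_a\|^2\asymp\sum_j(1+j)^{1/2}\nu_j^2\lesssim1+L^{-1/6}\sum_{j\ge1}j^{-5/6}e^{-j/L}\lesssim1.$$
Thus $\|V\|_2\lesssim1$ and $\|V\|_{\rm F}\lesssim\sqrt D$. By (2),
$$|r_1|\lesssim\max\{1,\sqrt{D/\mathcal B}\}\,\|\mathcal G(r)\|_{\mathcal B}.$$
For a second choice of $V$, assign the constant function $r_i/\theta_i$ to the private coordinate of each leaf $i$. Since $\theta_i^2\ge1/2$ for leaves, we obtain $(\sum_{i\ge2}r_i^2)^{1/2}\lesssim\|\mathcal G(r)\|_{\mathcal B}$. Therefore
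$$\mu^2\gtrsim\min\{1,\mathcal BL^{-3/2}\}\qquad\text{for all }\mathcal B\ge1.\tag{C.2}$$
In particular, $\lambda>0$.

**Upper bound on $\lambda$.** Put $M=\lambda_{\min}(\Omega')^{-1/2}$. We show that $M\gtrsim L^{1/4}$. Since $M\gtrsim1$, we may assume that $L$ is large.

First, we find a function that is small on the hypersurface. Solve $\Omega'\alpha=e_1$, so that $\alpha^\top\Omega'\alpha\le M^2$. Since $\Omega'=[k(\bar p_i,\bar p_j)]+\operatorname{diag}(\theta_i)$, the function $f=\sum_i\alpha_ik(\bar p_i,\cdot)$ satisfies
$$\|f\|\le M,\qquad f(e)=1,\qquad\sum_{i\ge2}f(\bar p_i)^2=\sum_{i\ge2}\theta_i^2\alpha_i^2\le M^2.$$
Let $g(t)=\mathbb E_\xi f(\bar p(t,\xi))$. The choice of leaves gives $|g(t)|\lesssim M2^{-L/2}$ on the grid. The map $\Xi$ is $O(1)$-Lipschitz on the ball of radius $1/\sqrt2$, and $t/\sqrt{\nu(t)}$ is $O(1)$-Lipschitz on $[0,1/2]$. So the same bound holds on the whole interval.

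Let $F_j$ be the tensors of $f$, and truncate:
$$g_L(t)=\sum_{j\le L}\langle F_j,Y_j(t)\rangle,\qquad Y_j(t)=\mathbb E_\xi\,\bar p(t,\xi)^{\otimes j}.$$
On $[0,1/2]$, the omitted terms sum to at most $\sum_{j>L}\|F_j\|2^{-j/2}$. Hence
$$|g_L(t)|\lesssim M2^{-L/2}\qquad(0\le t\le1/2).\tag{C.3}$$

Next, we bound $g_L$ in the complex plane. Odd moments of $\xi$ vanish, so $Y_j$ is a polynomial in $t$ and $q(t)$. On the closed unit disc, $\operatorname{Re}Z\ge1$ and $\operatorname{Re}Z^{-1/3}>0$. Thus $g_L$ is holomorphic near this disc, and $|q|^2\le L^{-1/2}|Z|^{2/3}$ on it.

For an independent copy $\xi'$, the variable $\xi^\top\xi'$ is an average of $D$ independent signs and has nonnegative moments. For $|t|\le1$ and $j\le L$, we obtain
$$\|Y_j-t^je^{\otimes j}\|^2=\mathbb E\big(|t|^2+|q|\,\xi^\top\xi'\big)^j-|t|^{2j}\le\exp\Big(\frac{j^2|q|^2}{2D}\Big)-1\le\frac{j^2}{L^2}\exp\Big(\frac{|Z|^{2/3}}2\Big).$$
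The last step uses $D\ge L^{3/2}$ and convexity. Also $|t^j-1|\le(j/L)|Z|$ and $\operatorname{Re}Z^{2/3}\ge|Z|^{2/3}/2$. Therefore $\|Y_j-e^{\otimes j}\|\lesssim(j/L)|\exp(Z^{2/3})|$.

By Cauchy–Schwarz, $\sum_j\|F_j\|\min\{1,j/L\}\lesssim ML^{-1/4}$. Since $f(e)=1$, it follows that
$$|g_L(t)-1|\le\epsilon\,|\exp(Z^{2/3})|\qquad(|t|\le1),\qquad\epsilon:=CML^{-1/4}.\tag{C.4}$$

Finally, we show that $\epsilon\gtrsim1$. Assume $\epsilon\le1$, and put $F=\frac12g_L\exp(-Z^{2/3})$. By (C.4), $|F|\le1$ on the disc. By (C.3), $|F|\le2^{-L/4}$ on $[0,1/2]$ for large $L$.

The two-constants theorem (Ransford, 1995, Section 4.3) gives $|F(t)|\le2^{-L\varpi(t)/4}$, where $\varpi(t)$ is the harmonic measure of $[0,1/2]$ in the disc slit along that interval. On $|t|=3/4$, the function $\varpi$ is bounded below by a positive absolute constant. Hadamard's three-circles theorem then gives
$$|F(t)|\le\exp(-cL(1-|t|))\qquad(3/4\le|t|\le1).$$
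Evaluating this bound and (C.4) at $t=1-s/L$, for $0\le s\le L/4$, we obtain
$$\epsilon\ge\exp\big(-(1+s)^{2/3}\big)-2\exp(-cs).$$
The right side is positive for a sufficiently large absolute constant $s$. Thus $M\gtrsim L^{1/4}$, and $\lambda\lesssim L^{-1/2}$ by (C.1).

**Completion of the proof.** Apply (C.2) and (6) with $\mathcal B=L^{3/2}$. They give $1\lesssim\lambda+L^{3/2}\lambda^3$, so $\lambda\asymp L^{-1/2}$. For general $\mathcal B$, (C.2) and (3) now give $\mu^2\gtrsim\min\{1,\lambda+\mathcal B\lambda^3\}$. The reverse inequality follows from (6). □

*Proof of Corollary 4.1.* By Theorem 4.2, it suffices to consider $\mu^2/\lambda$. The upper bound follows from (6) and $\min\{1+\mathcal B\lambda^2,1/\lambda\}\le2\mathcal B^{1/3}$. For $n\ge5$, Theorem 4.4 with $L=\lfloor\min\{\mathcal B^{2/3},\log_4(n-1)\}\rfloor$ gives $\mu^2/\lambda\gtrsim\sqrt L$. For $n\le4$, use $\mu^2\ge\lambda$. □

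### C.2 Proof of Proposition 4.2

Write $n=2N+2$, and let $e_0,\dots,e_{2N}$ be orthonormal. Take $x_\pm=\pm e_0$ and $x_k=((-1)^ke_0+e_k)/\sqrt2$ for $1\le k\le2N$.

First, set $r_\pm=\pm1$ and $r_k=-(-1)^k\sqrt2/N$. The kernel defining $\mathbf K_W$ is $t/4+t\arcsin(t)/(2\pi)$, which has only a linear term and even terms. The vector $r$ annihilates the first power and all even powers of the $e_0$ coordinate. The other coordinates affect only the diagonal entries indexed by $k$, each by at most $1/2$. Hence $r^\top\mathbf K_Wr\le2/N$, and $\lambda\le1/N$.

Next, let $r$ be arbitrary, and realize $\phi_i$ as the function $\mathbf 1\{u^\top x_i>0\}$ in Gaussian $L^2$. Projecting onto constants and linear functions and using (2), we obtain
$$\Big\|\sum_ir_ix_i\Big\|+\Big\|\sum_ir_ix_ix_i^\top\Big\|_{\mathcal B}\lesssim\|\mathcal G(r)\|_{\mathcal B}.$$
Pairing the second sum with $\sum_k\operatorname{sign}(r_k)e_ke_k^\top$ gives $\sum_k|r_k|\lesssim\max\{1,\sqrt{n/\mathcal B}\}\|\mathcal G(r)\|_{\mathcal B}$. The $e_0$ entry of the first sum and the $(e_0,e_0)$ entry of the second then give the same bound for $|r_+-r_-|$ and $|r_++r_-|$. Thus $\mu^2\gtrsim\min\{1,\mathcal B/n\}$. Taking $\mathcal B=1$ gives $\lambda\asymp1/n$, and (3) completes the proof. □

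## D TECHNICAL LEMMAS

### D.1 Newton-Schulz Iterations

**Lemma D.1.** *Let $A\ne0$, $Q=Q_K(A)$, and $\chi=\langle A,Q\rangle/\|A\|_{\rm F}$. Then, for every matrix $A'$,*
$$\|Q\|_2\le1,\qquad\chi\ge1,\qquad|\langle A',Q\rangle|\le\sqrt\chi\,\|A'\|_{\mathcal B},\qquad\langle A,Q\rangle\ge\|A\|_{\mathcal B}/3.$$

*Proof.* The case $K=\infty$ is immediate. Otherwise, let $\Lambda=P_\kappa(0)\le\kappa+1$ and $h_1(s)=sP_\kappa(s^2)$. Direct differentiation gives $h_1'(s)=\Lambda(1-s^2)^\kappa$, and $h_1(1)=1$. The $K$-fold iterate $h_K$ therefore satisfies $s\le h_K(s)\le\min\{1,\mathcal Bs\}$ on $[0,1]$. Applying this to the normalized singular values gives $\|Q\|_2\le1$, $\chi\ge1$, and $\|Q\|_{\rm F}^2\le\mathcal B\chi$, as in Anonymous (2026, Lemma D.1). The third claim follows from (2).

For the last claim, consider $h_1(s)-1+(1-s)^\Lambda$, which vanishes at $0$ and $1$. Its derivative has the sign of
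$$\kappa\log(1+s)+(\kappa+1-\Lambda)\log(1-s).$$
This expression is concave and vanishes at $0$, so its sign can only change from positive to negative. Hence $1-h_1(s)\le(1-s)^\Lambda$. Iterating gives
$$h_K(s)\ge1-(1-s)^{\mathcal B}\ge\tfrac12\min\{1,\mathcal Bs\}.$$
Split the singular value decomposition as $A=A_1+A_2$, where $A_1$ contains the singular values above $\|A\|_{\rm F}/\mathcal B$. Then
$$\|A\|_{\mathcal B}\le\|A_1\|_*+\frac{\mathcal B\|A_2\|_{\rm F}^2}{\|A\|_{\rm F}}+\frac{\|A\|_{\rm F}}4\le2\langle A,Q\rangle+\frac{\|A\|_{\rm F}}4\le3\langle A,Q\rangle.\qquad\square$$

### D.2 Gram Matrices

**Lemma D.2.** *Let $\Gamma=XX^\top$. Then $H=\frac14\mathbf 1\mathbf 1^\top+\sum_{j\text{ odd}}c_j\Gamma^{\circ j}$ with $c_j\asymp j^{-3/2}$. Under Assumption 3.1,*
$$H\asymp\mathbf K_W\asymp\sum_{j\ge0}(1+j)^{-3/2}\Gamma^{\circ j},\qquad\mathbf K_a\preceq4\mathbf K_W,\qquad\mathbf K_a,\mathbf K_W\succeq\tfrac19\mathbf 1\mathbf 1^\top.$$

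*Proof.* The expansion follows from $H_{ij}=\frac14+\arcsin(\Gamma_{ij})/(2\pi)$. The assumption gives $\Gamma\succeq\frac12\mathbf 1\mathbf 1^\top$, so $\Gamma^{\circ(j+1)}\succeq\frac12\Gamma^{\circ j}$. Each power missing from $H$ or $\mathbf K_W$ is therefore controlled by the next one. Also $\mathbf K_W\succeq\Gamma/4\succeq\mathbf 1\mathbf 1^\top/8$.

For $F(u)=\sum_ir_i\sigma(u^\top x_i)$, we have $\mathbb EF^2=r^\top\mathbf K_ar$, $(\mathbb EF)^2=(\mathbf 1^\top r)^2/(2\pi)$, and $\mathbb E\|\nabla F\|^2=r^\top\mathbf K_Wr$. Jensen's inequality and the Gaussian Poincaré inequality give
$$\frac{\mathbf 1\mathbf 1^\top}{2\pi}\preceq\mathbf K_a\preceq\mathbf K_W+\frac{\mathbf 1\mathbf 1^\top}{2\pi}\preceq4\mathbf K_W.\qquad\square$$

**Lemma D.3.** *Let $A$ be symmetric and $\epsilon>0$. If $r^\top Ar\ge\epsilon\|r\|_\infty^2$ for all $r$, then $A\circ A\succeq(\epsilon^2/32)I$.*

*Proof.* Testing $r=A^{-1}e_i$ gives $(A^{-1})_{ii}\le1/\epsilon$. Let $P$ project onto the eigenspaces of $A$ with eigenvalues below $\epsilon/4$. Then $P\preceq(\epsilon/4)A^{-1}$, so $P_{ii}\le1/4$. Since $A\succeq(\epsilon/4)(I-P)$, the Schur product theorem gives
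$$A\circ A\succeq\frac{\epsilon^2}{16}\big(I-2\operatorname{diag}(P)+P\circ P\big)\succeq\frac{\epsilon^2}{32}I.\qquad\square$$

### D.3 Finite Width

The gradient of $f_\Theta(x_i)$ is $(\phi_i(\Theta)x_i^\top,\psi_i(\Theta))$, where
$$\phi_i(\Theta)=m^{-1/2}a\circ\mathbf 1\{Wx_i>0\},\qquad\psi_i(\Theta)=m^{-1/2}\sigma(Wx_i).$$

**Lemma D.4.** *Under (4), the following holds with probability at least $1-\delta$. We have $\|\psi_i(\Theta_0)\|_\infty\le\varepsilon_0$ for all $i$. There are vectors $\phi_i,\psi_i\in\mathbb R^m$, with Gram matrices $H$ and $\mathbf K_a$, such that*
$$\|\phi_i(\Theta)-\phi_i\|,\ \ \|\psi_i(\Theta)-\psi_i\|\ \le\ c_0\sqrt{\lambda/n}\qquad\text{for all }i\text{ and }\Theta\in\mathcal T.$$

*Proof.* Let $\widehat H,\widehat{\mathbf K}_a$ be the Gram matrices of the initial features. By Markov's inequality, with probability at least $1-\delta$,
$$\|\widehat H-H\|_{\rm F}+\|\widehat{\mathbf K}_a-\mathbf K_a\|_{\rm F}\lesssim\frac n{\delta\sqrt m},\qquad\max_i\|W_0x_i\|_\infty^4\lesssim\frac{nm}\delta,$$
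and at most $Cnm^{3/4}/\delta$ initial preactivations have magnitude at most $m^{-1/4}$. The second estimate gives the bound on $\|\psi_i(\Theta_0)\|_\infty$.

Write the matrix with columns $\phi_i(\Theta_0)$ as $U\widehat H^{1/2}$, where $U^\top U=I_n$. Let the $\phi_i$ be the columns of $UH^{1/2}$, and define the $\psi_i$ in the same way. Since $\|\widehat H^{1/2}-H^{1/2}\|_2\le\|\widehat H-H\|_2^{1/2}$, the errors at initialization are $O(\sqrt{n/\delta}\,m^{-1/4})$.

Within $\mathcal T$, the vector $\psi_i(\Theta)$ moves by at most $R/\sqrt m$. At most $R^2\sqrt m$ neurons move farther than $m^{-1/4}$. Any other neuron can change its activation only if its initial preactivation has magnitude at most $m^{-1/4}$. Therefore
$$\|\phi_i(\Theta)-\phi_i(\Theta_0)\|\lesssim\sqrt{n/\delta}\;m^{-1/8}+Rm^{-1/4}.$$
By (4), the total error is at most $c_0\sqrt{\lambda/n}$. □
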